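# KERNEL ESTIMATION OF A REGRESSION PEAK WITHOUT A SEARCH INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random design regression, the location and size of a peak are commonly estimated by maximizing the Nadaraya–Watson estimator over a compact set on which the design density is known to be bounded away from zero. We ask when the maximum may instead be taken over all of $\mathbf R^d$. Let the kernel be continuous, radially nonincreasing and of exact order $|z|^{-\kappa}$ at infinity, $\kappa>d$, and let $h_n\to0$. We prove that the unrestricted maximum is consistent for all distributions with a nonconstant design, a well-separated peak, $E|Y|^p<\infty$ and $E|X|^r<\infty$ if and only if
$$\liminf_{n\to\infty} n^{\tau}h_n^\kappa>0,\qquad \tau=\min\Big\{1-\frac1p-\frac\kappa r,\ \frac{1-\kappa/r}{1+2/p}\Big\}.$$
For bounded data the criterion is $nh_n^\kappa/\log n\to\infty$. No design density is needed. For $d=1$, $p>7/3$ and Student kernels with $\nu>2$ degrees of freedom, we deduce exactly when the known normal limit for plug-in bandwidths of order $n^{-1/7}$ remains valid throughout such a moment class without a search interval. For bounded data this is so if and only if $\nu<6$. In a model with a Pareto-type design and independent errors having all moments, we also find the limiting probability of a false peak at the critical bandwidth.

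**AMS Subject Classification:** 62G08, 62G20.

**Key words and phrases:** Nonparametric regression, random design, mode, Nadaraya–Watson estimator, heavy-tailed kernel, trimming, data-dependent bandwidth.

## 1. INTRODUCTION

Suppose that we observe $n$ independent copies of a pair $(X,Y)$ in $\mathbf R^d\times\mathbf R$ with $E|Y|<\infty$, and that
$$m(x):=E(Y\mid X=x)$$
has a single highest peak, with *location* $\theta$ and *size* $M$. The obvious estimate of $(\theta,M)$ is the highest point on the graph of the Nadaraya–Watson estimator $\hat m$.

For $d=1$, Ziegler (2002), (2003), (2004) proved consistency and asymptotic normality of this method, in the last paper with data-dependent bandwidths. There the highest point is sought in a compact interval $I$. This interval must contain $\theta$, and the design density must be bounded away from zero on a neighborhood of it. Choosing $I$ therefore takes prior knowledge of two unknown functions.

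The mode of a density poses no such problem (Parzen (1962), Romano (1988)), because a density estimate is small where data are sparse. A regression estimate may instead follow single responses there. With the normal kernel, for example, $\hat m(x)$ tends to the response at the rightmost design point as $x\to\infty$.

Our question is whether $I$ can simply be omitted, without trimming or otherwise changing the estimator. It is suggested by a feature of Ziegler (2004), whose assumptions admit kernels that decay only like a power $|z|^{-\kappa}$, $\kappa>3$. With such a kernel and bandwidth $h$, the bulk of the sample has total weight at least of order $nh^\kappa$ at every point of a bounded region. Where data are sparse, this weight pulls $\hat m$ towards an average of $m$, which lies below $M$.

We determine exactly when this effect excludes false peaks. For radially nonincreasing kernels with power tails, Theorem 3.6 gives a necessary and sufficient condition for consistency throughout a class of distributions defined by moments of $X$ and $Y$. It holds in every dimension, and the design may have gaps, atoms or singular parts.

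Corollary 3.7 decides when Ziegler's normal limit survives for Student kernels. With three degrees of freedom, for instance, it survives under his local assumptions if the peak is well separated and $X$ and $Y$ have twelve moments. With six or more degrees of freedom, or with the normal or Epanechnikov kernel, even consistency fails for some bounded $(X,Y)$. Theorem 3.9 describes the transition in a model with independent errors and a Pareto-type design.

The earlier results on kernel estimates of regression peaks that we know all use a prescribed region with a regular design. Besides Ziegler's papers, these include the fixed design theory of Müller (1989) and the rate-optimal procedures of Akhavan et al. (2024). Uniform limit theorems for $\hat m$ are similarly restricted. Einmahl and Mason (2005) work on compact sets with positive design density. Hansen (2008) allows expanding sets, with a bound that is divided by the infimum of the density. Consistent estimation of $M$ by specially constructed estimators is known under weak integrability of $Y$; see Kohler et al. (2011). Our subject is the unmodified estimator.

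Several of our ideas have antecedents. Hall (1987) used thick-tailed kernels to keep density estimates from becoming too small. Greblicki et al. (1984) obtained pointwise consistency for arbitrary designs by treating radial kernels as mixtures of indicators of balls. Giné et al. (2004) showed how single extreme observations govern weighted uniform deviations of density estimates. The bounded case of Proposition 3.2 is a relative deviation bound of Vapnik–Chervonenkis type; see Portier (2026) for a recent one.

Section 2 (framework) fixes the estimators and conditions and quotes Ziegler's limit theorem. Section 3 (consistency and limit laws) builds up to the three main results. The Appendix supplies the maximal inequalities used there.

## 2. FRAMEWORK

By a *kernel* we mean a continuous function $K:\mathbf R^d\to[0,1]$ which is a nonincreasing function of $|z|$ and has $K(0)=1$. The normalization is harmless, since constant factors cancel in
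$$\hat m_h(x):=\frac{\sum_{i=1}^nY_iK((x-X_i)/h)}{\sum_{i=1}^nK((x-X_i)/h)}.$$
Points where the denominator vanishes, if there are any, are omitted from all suprema. Bandwidths lie in $(0,1]$.

Put $M:=\operatorname{ess\,sup}m(X)$. A well-separated peak is described by the following condition.

**(P)** $M<\infty$, $X$ is not a.s. constant, and there is a point $\theta$ such that for every $\varepsilon>0$ there is a $\delta>0$ with $m(X)\le M-\delta$ a.s. on $\{|X-\theta|>\varepsilon\}$.

The size is estimated by $\hat M_h:=\sup_{x\in\mathbf R^d}\hat m_h(x)$. The location is estimated by any point $\hat\theta_h$ at which this supremum is attained. As there may be no such point, we use the events
$$\Omega_h(\varepsilon):=\Big\{\sup_{|x-\theta|>\varepsilon}\hat m_h(x)<\hat M_h\Big\}.$$
If $K>0$, then on $\Omega_h(\varepsilon)$ a global maximizer exists, and all global maximizers lie within $\varepsilon$ of $\theta$.

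**The limit law on a search interval.** Let $d=1$, and consider the local condition

**(L)** $X$ has a density $g$; the functions $m$ and $g$ are three times continuously differentiable near $\theta$; $g(\theta)>0$ and $m''(\theta)<0$; and $\operatorname{Var}(Y\mid X=\cdot)$ is continuous at $\theta$.

Assume (P), (L) and $E|Y|^p<\infty$ for some $p>7/3$. Let $K$ be the Student kernel
$$K(z)=(1+z^2/\nu)^{-(\nu+1)/2},\qquad \nu>2, \tag{1}$$
and put $\bar K:=K/\int K$. Let $\hat h=S_nn^{-1/7}$, where the statistics $S_n$ converge in probability to a constant $S_0>0$. If $I$ is a sufficiently small compact interval centered at $\theta$, then every maximizer $\hat\theta$ of $\hat m_{\hat h}$ *over $I$* satisfies
$$(n\hat h^3)^{1/2}(\hat\theta-\theta)\xrightarrow{\mathcal L}N(S_0^{7/2}\mu,\sigma^2), \tag{2}$$
where
$$\mu=-\frac12\Big[\frac{m'''(\theta)}{m''(\theta)}+2\frac{g'(\theta)}{g(\theta)}\Big]\int z^2\bar K(z)\,dz,\qquad
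\sigma^2=\frac{\operatorname{Var}(Y\mid X=\theta)}{g(\theta)m''(\theta)^2}\int\bar K'(z)^2\,dz .$$
This is Corollary 3.8 of Ziegler (2004) with $v_n=n^{-1/7}$. His moment condition (10) then reads $p>7/3$, and his kernel condition (K) holds for (1) precisely when $\nu>2$.

**Conditions on kernel, moments and bandwidth.** Let $d$ be arbitrary again, and let $\kappa>d$. With positive constants $c_1,c_2$, we distinguish

**(Uκ)** $\quad K(z)\le c_2(1+|z|)^{-\kappa}$ for all $z$;

**(Kκ)** $\quad c_1(1+|z|)^{-\kappa}\le K(z)\le c_2(1+|z|)^{-\kappa}$ for all $z$.

The kernel (1) satisfies (Kκ) with $\kappa=\nu+1$.

For $1\le p\le\infty$ and $0<r\le\infty$, let $\mathcal P(p,r)$ be the class of distributions with $E|Y|^p<\infty$ and $E|X|^r<\infty$. An infinite exponent means that the variable is bounded, and $1/\infty=0$. Put
$$q:=\frac\kappa r,\qquad s:=\frac1p+q,\qquad \tau:=\min\Big\{1-s,\ \frac{1-q}{1+2/p}\Big\}.$$
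For a sequence $h_n\to0$ the decisive condition is

**(B)** $\quad\liminf_n n^\tau h_n^\kappa>0$ if $s>0$; $\qquad nh_n^\kappa/\log n\to\infty$ if $s=0$.

Note that (B) forces $s<1$. Also, $\tau<1-s$ exactly when $p<\infty$ and $s<1/2$. The proofs will show that the first term in $\tau$ guards against a single outlying observation, and the second against a small group of noisy ones.

## 3. CONSISTENCY AND LIMIT LAWS FOR THE UNRESTRICTED MAXIMUM

Constants $C$ may depend on the kernel, the distribution and fixed exponents, but not on $n$, $h$ or $x$. Write $\langle x\rangle:=1+|x|$. Under (Kκ), put
$$w_i=w_i(x,h):=\frac{K((x-X_i)/h)}{n\,EK((x-X)/h)},\qquad m_h(x):=\frac{E[YK((x-X)/h)]}{EK((x-X)/h)} .$$
Thus $\hat m_h=\sum w_iY_i/\sum w_i$, where the numerator has mean $m_h$ and the denominator has mean $1$. We begin by bounding the weight that one observation can receive anywhere in space.

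**LEMMA 3.1.** *Under* (Kκ), *for all $x$ and all $0<h\le1$,*
$$w_i\le\frac Cn\Big(\frac{\langle x\rangle}{h+|x-X_i|}\Big)^\kappa\le\frac{C\langle X_i\rangle^\kappa}{nh^\kappa}. \tag{3}$$
*Moreover, $w_i\le C/n$ unless $\langle x\rangle/2\le\langle X_i\rangle\le2\langle x\rangle$.*

*Proof.* Choose $R$ with $P(|X|\le R)\ge1/2$. On $\{|X|\le R\}$ we have $h+|x-X|\le(1+R)\langle x\rangle$. Hence $EK((x-X)/h)\ge C^{-1}h^\kappa\langle x\rangle^{-\kappa}$, which gives the first inequality. The second follows from
$$\langle x\rangle\le\langle X_i\rangle+|x-X_i|\le\langle X_i\rangle(h+|x-X_i|)/h .$$
Finally, if $\langle X_i\rangle$ is outside the stated range, then $|x-X_i|\ge\langle x\rangle/2$. ∎

**PROPOSITION 3.2.** *Assume* (Kκ) *and* (B), *and let the distribution belong to $\mathcal P(p,r)$. Let $\|\cdot\|$ denote the supremum over $x\in\mathbf R^d$ and $h_n\le h\le1$. Then*
$$E\Big\|\sum_iw_iY_i-m_h(x)\Big\|\to0\qquad\text{and}\qquad E\Big\|\sum_iw_i-1\Big\|\to0 .$$

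*Proof.* The suprema are measurable by continuity. Put $W:=\|\sum_iw_i\|$. Then $EW\ge1$, and $EW<\infty$ by (3), because $\kappa<r$. Let $\eta_i$ be independent random signs, independent of the data. We shall prove
$$E\Big\|\sum_i\eta_iw_iY_i\Big\|=o(1)\,(EW)^{1/2}. \tag{4}$$
This suffices. Indeed, (4) also applies to the response $Y\equiv1$, and symmetrization (A1 (iii)) then gives $EW\le1+o(1)(EW)^{1/2}$. So $EW$ is bounded, and both assertions follow from (4) by symmetrization.

*Step 1: reduction to balls.* Let $A$ be a set of indices determined by the data, and suppose that $\|w_i\|\le\bar w$ for $i\in A$, with $\bar w$ constant. For a closed ball $B$, let $N_A(B)$ be the number of $i\in A$ with $X_i\in B$, and let $\Sigma_A(B)$ be the sum of $\eta_iY_i$ over these $i$. Define, with $0/0:=0$,
$$Q_{A,\gamma}:=\max_B\frac{|\Sigma_A(B)|}{N_A(B)^{1/2-\gamma}},\qquad0\le\gamma\le\tfrac12 .$$
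For fixed $x$, $h$ and $u>0$, the inequality $w_i\ge u$ says that $X_i$ lies in a certain closed ball $B_u$, possibly empty. Therefore
$$\sum_{i\in A}\eta_iw_iY_i=\int_0^{\bar w}\Sigma_A(B_u)\,du,\qquad\int_0^{\bar w}N_A(B_u)\,du=\sum_{i\in A}w_i\le W .$$
By Hölder's inequality,
$$\Big\|\sum_{i\in A}\eta_iw_iY_i\Big\|\le Q_{A,\gamma}\,\bar w^{1/2+\gamma}\,W^{1/2-\gamma}. \tag{5}$$
Suppose also that $|Y_i|\le v$ on $A$, with $v$ constant, and that $0<\gamma<1/2$. Apply Lemma A2 (ii) conditionally on the data, and then Hölder's inequality and $EW\ge1$. This gives
$$E\Big\|\sum_{i\in A}\eta_iw_iY_i\Big\|\le C\,v\,\bar w^{1/2+\gamma}\,(E\#A)^\gamma\,(EW)^{1/2}. \tag{6}$$

If $s=0$, use (5) with all indices, $\gamma=0$ and $\bar w=C/(nh_n^\kappa)$. By Lemma A2 (iii), the left side of (4) is at most $C(\log(n+1)/(nh_n^\kappa))^{1/2}(EW)^{1/2}$, as required.

From now on let $0<s<1$. Put $U:=1+|Y|^p+\langle X\rangle^r$, omitting any term whose exponent is infinite. Then
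$$EU<\infty,\qquad|Y|\le CU^{1/p},\qquad\langle X\rangle^\kappa\le CU^q .$$
Let $T:=n^{1/(1+2/p)}$. This definition and (B) give
$$T^{1/2+1/p}=n^{1/2},\qquad h_n^{-\kappa}\le C\min\{T^{1-q},\,n^{1-s}\}. \tag{7}$$

*Step 2: moderate observations.* For integers $l\ge0$ with $2^l\le T$, let $A_l:=\{i:2^l\le U_i<2^{l+1}\}$. Then $E\#A_l=n2^{-l}a_l$, where $a_l:=2^lP(2^l\le U<2^{l+1})\to0$ as $l\to\infty$. Since $s>0$, we can fix $\gamma\in(0,1/2)$ with
$$\beta:=\frac1p+\frac q2-\gamma(1-q)>0 .$$
By (3) and (7), we may apply (6) to $A_l$ with $v=C2^{l/p}$ and $\bar w=C2^{lq}T^{1-q}/n$. As $(1-q)(1/2+\gamma)+\beta=1/2+1/p$, the resulting bound is
$$Cn^{-1/2}\,T^{(1-q)(1/2+\gamma)}\,2^{l\beta}a_l^\gamma\,(EW)^{1/2}=C\,(2^l/T)^\beta a_l^\gamma\,(EW)^{1/2}.$$
Because $a_l\to0$ and $T\to\infty$, the sum over $2^l\le T$ is $o(1)(EW)^{1/2}$.

*Step 3: extreme observations.* The set $A^*$ of remaining indices is contained in $\{i:U_i>T\}$. Divide it into the shells $D_j:=\{i\in A^*:2^j\le\langle X_i\rangle<2^{j+1}\}$, $j\ge0$. By Lemma 3.1, for each $x$ we have $w_i\le C/n$ outside at most three shells. On those shells we use (5) with $\gamma=1/2$. Thus
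$$\Big\|\sum_{i\in A^*}\eta_iw_iY_i\Big\|\le\frac Cn\sum_{i\in A^*}|Y_i|+\frac C{nh_n^\kappa}\max_j2^{j\kappa}Q_{D_j,1/2}. \tag{8}$$
The mean of the first term tends to zero. By Lemma A2 (i), the conditional mean of the maximum, given the data, is at most
$$\Big(\sum_j2^{2j\kappa}E_\eta Q^2_{D_j,1/2}\Big)^{1/2}\le C\Big(\sum_{i\in A^*}\langle X_i\rangle^{2\kappa}Y_i^2\Big)^{1/2}\le C\Big(\sum_{i:\,U_i>T}U_i^{2s}\Big)^{1/2}.$$
Put $e_n:=E[U;U>T]$, so that $e_n\to0$. If $s\le1/2$, the last expression has mean at most $C(nT^{2s-1}e_n)^{1/2}$. If $s>1/2$, it is at most $C(\sum_{U_i>T}U_i)^s$, whose mean is at most $C(ne_n)^s$. By (7), the second term of (8) therefore has mean at most $Ce_n^{1/2}$ or $Ce_n^s$, respectively. This proves (4). ∎

Away from the data, $m_h$ need not approximate $m$. For our purpose it is enough that it stays below the peak.

**LEMMA 3.3.** *Assume* (Kκ) *and* (P). *Then $m_h\le M$. For every $\varepsilon>0$ there is a $\delta>0$ such that $m_h(x)\le M-\delta$ whenever $|x-\theta|>\varepsilon$ and $0<h\le1$.*

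*Proof.* The first claim holds because $m_h(x)$ is a weighted average of $m(X)$. Since $P(X\ne\theta)>0$, there are $\rho\in(0,\varepsilon/2]$ and $R$ with $P(\rho<|X-\theta|\le R)>0$. Let $t:=|x-\theta|>\varepsilon$. Then
$$K\Big(\frac{x-y}h\Big)\le c_2\Big(\frac{2h}t\Big)^\kappa\ \text{ if }|y-\theta|\le\rho,\qquad K\Big(\frac{x-y}h\Big)\ge c_1\Big(\frac h{1+R+t}\Big)^\kappa\ \text{ if }|y-\theta|\le R .$$
The ratio of the second bound to the first is bounded away from zero, uniformly in $t>\varepsilon$ and $h$. So at least a fixed positive fraction of the weight in $m_h(x)$ falls on $\{|X-\theta|>\rho\}$. There $m(X)$ is bounded away from $M$ by (P). ∎

**LEMMA 3.4.** *Assume* (Kκ) *and* (P). *For every $\varepsilon>0$ and every sequence $h_n'\to0$,*
$$\liminf_{n\to\infty}\ \inf_{0<h\le h_n'}\ \sup_{|x-\theta|\le\varepsilon}\hat m_h(x)\ge M\quad\text{a.s.}$$

*Proof.* Let $c<M$. By (P), we have $P(m(X)>c,\ |X-\theta|<\varepsilon)>0$. By regularity of finite measures, there is a continuous $\varphi\ge0$, vanishing for $|x-\theta|\ge\varepsilon$, with $E[(Y-c)\varphi(X)]>0$. Since $K$ is integrable, the functions
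$$\varphi_h(y):=\Big(h^d\int K\Big)^{-1}\int\varphi(x)K((x-y)/h)\,dx$$
converge uniformly to $\varphi$ as $h\to0$. By the strong law of large numbers, almost surely $\sum_i(Y_i-c)\varphi_h(X_i)>0$ for all large $n$ and all $h\le h_n'$. This sum is a positive multiple of
$$\int\varphi(x)\sum_i(Y_i-c)K((x-X_i)/h)\,dx .$$
Hence $\hat m_h(x)>c$ at some $x$ with $\varphi(x)>0$. ∎

We next show that false peaks can occur whenever (B) fails. Only the upper bound on the kernel is needed. The false peaks occur at design points, so restricting the search to the convex hull of the data does not remove them.

**PROPOSITION 3.5.** *Assume* (Uκ), *and let $h_n\to0$ violate* (B). *Then there is a distribution in $\mathcal P(p,r)$ with the following properties. The regression function is $m(x)=e^{-|x|^2}$, and $X$ has a density. On the unit ball $B_0$ this density is a positive constant and the conditional variance of $Y$ equals $1$. Nevertheless,*
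$$\limsup_{n\to\infty}P\Big(\max_{i\le n}\hat m_{h_n}(X_i)\ge4,\ \ \sup_{x\in B_0}\hat m_{h_n}(x)\le3\Big)>0 . \tag{9}$$

*Proof.* The design will be a mixture of uniform distributions on $B_0$ and on small disjoint balls in $\{|x|\ge4\}$, called *clusters*. The clusters are grouped into generations $k\ge k_0$. Generation $k$ has a noise level $v_k\ge1$ and is built for one sample size $n_k$, where $n_k\uparrow\infty$.

Put $v(x):=v_k$ on generation $k$, and $v(x):=0$ on $B_0$. With a random sign $\eta$ independent of $X$ and a constant $V$, let
$$Y:=m(X)+\big(1_{B_0}(X)+Vv(X)\big)\eta .$$
Let $\hat e$ be the Nadaraya–Watson estimator with bandwidth $h_n$ and responses $v(X_i)\eta_i$. Then $|\hat m_{h_n}-V\hat e|\le2$. We shall arrange, for some $c\in(0,1]$, that
$$\liminf_{k\to\infty}P\Big(\max_{i\le n_k}\hat e(X_i)\ge c\Big)>0,\qquad Ev(X)<c/12 . \tag{10}$$

This implies (9) with $V=6/c$. Indeed, let $n_0$ be the number of design points in $B_0$. A point $x\in B_0$ is closer to each of them than to any cluster, so $|\hat e(x)|\le\sum_iv(X_i)/n_0$. This bound converges a.s. to $Ev(X)/P(X\in B_0)\le2Ev(X)<c/6$.

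Fix a unit vector $\mathbf e$, and fix $\rho_0>0$ such that $K(z)\ge1/2$ for $|z|\le2\rho_0$.

*Case $s>0$.* Let $\mathcal N$ be an infinite set of integers along which $b_n:=n^\tau h_n^\kappa\to0$. We first choose $t_n\le n$, with $t_n\to\infty$ along $\mathcal N$, such that for each fixed $k$,
$$F_k(n):=\frac{(4^{-k}t_n)^{1/p}\,(n/t_n)^{1/2}}{n/t_n+4^{k\kappa}nh_n^\kappa t_n^{-q}}\ge\frac12\qquad\text{for all large }n\in\mathcal N. \tag{11}$$
If $\tau=1-s$, take $t_n=n$. Then $F_k(n)=4^{-k/p}/(n^{-1/p}+4^{k\kappa}b_n)$, which tends to $\infty$ for $p<\infty$ and to $1$ for $p=\infty$.

If $\tau<1-s$, then $p<\infty$. Take $t_n=u_nn^{1/(1+2/p)}$, where $u_n\to\infty$ so slowly that $u_nb_n\to0$ and $t_n\le n$. Then
$$F_k(n)=\frac{4^{-k/p}u_n^{1/2+1/p}}{1+4^{k\kappa}b_nu_n^{1-q}}\to\infty .$$

For generation $k$, abbreviate $n=n_k$, $t=t_{n_k}$ and $h=h_{n_k}$, and put
$$R_k:=4^{-k}t^{1/r},\qquad v_k:=(4^{-k}t)^{1/p}.$$
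The generation consists of one cluster, with center $(4+R_k)\mathbf e$, radius $\min(\rho_0h,R_k/8)$ and probability $8/t$. Choose the $n_k\in\mathcal N$ successively so large that (11) holds, that $t\ge4^k$, and, if $r<\infty$, that $R_k\ge4R_{k-1}$. If $r=\infty$, then $R_k=R_{k-1}/4$. In both cases cluster $k$ is at distance at least $R_k/2$ from $B_0$ and from all other clusters.

We have $Ev(X)\le8\sum_{k\ge k_0}4^{-k}$. For finite $p$ we have $Ev(X)^p=8\sum4^{-k}$, and for finite $r$ we have $E|X|^r\le C+C\sum4^{-kr}$. For an infinite exponent the corresponding variable is bounded. So the distribution is in $\mathcal P(p,r)$.

At sample size $n=n_k$, the number $N$ of design points in cluster $k$ is binomial with mean $8n/t\ge8$. By Chebyshev's inequality, $4n/t\le N\le12n/t$ with probability at least $1/2$. Condition on such a design, and let $x$ be a design point in the cluster. The denominator of $\hat e(x)$ is at most
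$$N+c_2n(2h/R_k)^\kappa\le C_0\big(n/t+4^{k\kappa}nh^\kappa t^{-q}\big),\qquad C_0:=\max(12,2^\kappa c_2).$$
The numerator is a weighted sum of random signs with variance at least $v_k^2N/4\ge v_k^2n/t$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, it is at least half its standard deviation with probability at least $3/32$.

By (11), we get $\max_i\hat e(X_i)\ge c:=1/(4C_0)$ with probability at least $3/64$. Since $c$ does not depend on $k_0$, (10) holds for large $k_0$.

*Case $s=0$.* Now $nh_n^\kappa\le A\log n$ on an infinite set $\mathcal N$, for some $A<\infty$. Put $a:=1/(4\kappa)$ and $v_k:=1$. For $n=n_k\in\mathcal N$, let $h:=h_n$, $L:=\lceil n^a\rceil$ and $\lambda:=(a/2)\log n$. Generation $k$ consists of $L$ clusters with centers
$$\big(R+4^{-k}(1+j/L)\big)\mathbf e,\qquad j=1,\dots,L,$$
where $R\ge4$ is a constant. Each has radius $\min(\rho_0h,4^{-k}/(8L))$ and probability $\lambda/n$. As $a(1+\kappa)\le1/2$, we can take $n_k$ so large that
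$$\lambda\ge30,\qquad L\lambda/n\le4^{-k(\kappa+1)},\qquad2L\lambda\,c_2(2\cdot4^kLh)^\kappa\le1 . \tag{12}$$
Two clusters of generation $k$ are at least $4^{-k}/(2L)$ apart. Generations $j\ne k$ are at least $4^{-j-1}$ apart.

Define $\psi:=(R-1)^{-\kappa}$ on $B_0$, and $\psi:=4^{(j+1)\kappa}$ on generation $j$. By (12),
$$E\psi(X)\le(R-1)^{-\kappa}+4^\kappa\sum_{j\ge k_0}4^{-j}.$$
Choose $R$ and $k_0$ so large that $2c_2A\,E\psi(X)\le a/40$ and $Ev(X)<1/24$. At sample size $n_k$, each of the following events has probability tending to one.

1. At every point of generation $k$, the observations outside that generation have total kernel weight at most $c_2h^\kappa\sum_i\psi(X_i)\le\lambda/20$. This follows from the law of large numbers.
2. Generation $k$ contains at most $2L\lambda$ observations. By (12), at any point of one of its clusters, its other clusters then have total weight at most $1$.
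3. Some cluster of generation $k$ contains at least $\lambda/2$ observations, all with $\eta_i=1$.

To verify the third claim, note that by the inequalities of Chebyshev and Markov, with probability at least $1-8/\lambda$, half or more of the clusters contain between $\lambda/2$ and $2\lambda$ observations. Given such a design, the probability that each of these clusters contains a negative sign is at most
$$\exp(-2^{-2\lambda}L/2)\le\exp(-n^{a(1-\log2)}/2)\to0 .$$

At a design point of the cluster in event 3, that cluster has weight at least $\lambda/4$. All other observations together have weight at most $1+\lambda/20\le\lambda/12$. Hence $\hat e\ge1/2$ there, and (10) holds with $c=1/2$. ∎

We can now answer the question raised in the Introduction.

**THEOREM 3.6** (Consistency without a search region). *Assume* (Kκ). *Let $h_n\to0$, $1\le p\le\infty$ and $0<r\le\infty$. The following are equivalent, where* (b), (c) *and* (d) *are each required for every distribution in $\mathcal P(p,r)$ satisfying* (P).

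(a) *Condition* (B) *holds.*

(b) *Let $\varepsilon>0$ and $h_n\le h_n'\to0$. With probability tending to one, $\Omega_h(\varepsilon)$ occurs and $|\hat M_h-M|\le\varepsilon$, simultaneously for all $h\in[h_n,h_n']$.*

(c) *$P(\Omega_{h_n}(\varepsilon))\to1$ for every $\varepsilon>0$.*

(d) *$\hat M_{h_n}\to M$ in probability.*

*Proof.* Assume (a). For any constant $c$, the inequalities
$$\Big|\sum w_iY_i-m_h(x)\Big|\le\zeta,\qquad\Big|\sum w_i-1\Big|\le\zeta<1,\qquad m_h(x)\le c$$
give $\sum w_i(Y_i-c)\le(1+|c|)\zeta$, and hence
$$\hat m_h(x)\le c+(1+|c|)\,\zeta/(1-\zeta). \tag{13}$$
Combining this with Proposition 3.2 and Lemma 3.3, we obtain, uniformly in $h\in[h_n,1]$,
$$\hat M_h\le M+o_P(1),\qquad\sup_{|x-\theta|>\varepsilon}\hat m_h(x)\le M-\delta+o_P(1).$$
Together with Lemma 3.4, this proves (b). Clearly (b) implies (c) and (d).

If (a) fails, take the distribution of Proposition 3.5. It satisfies (P) with $\theta=0$ and $M=1$, and (9) contradicts both (c) and (d). ∎

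Because (b) is uniform in the bandwidth, it applies to plug-in rules.

**COROLLARY 3.7** (Asymptotic normality of the unrestricted location estimator with data-dependent bandwidths). *Let $d=1$, $7/3<p\le\infty$ and $0<r\le\infty$. Let $K$ be the Student kernel* (1) *with $\nu>2$, and put $\kappa=\nu+1$. The following are equivalent.*

(a) *For every distribution in $\mathcal P(p,r)$ satisfying* (P) *and* (L), *and every $\hat h=S_nn^{-1/7}$ with $S_n\xrightarrow{P}S_0>0$, a maximizer of $\hat m_{\hat h}$ over $\mathbf R$ exists with probability tending to one, and every choice of it satisfies* (2).

(b) *We have $\nu<6$ and*
$$\frac\kappa7+\frac\kappa r+\frac{\max(1,2\kappa/7)}p\le1 . \tag{14}$$

*Proof.* For bandwidths proportional to $n^{-1/7}$, condition (B) is the same as (b). Indeed, for $s>0$ it reads $\kappa/7\le\tau$, which is (14) and implies $\kappa<7$. For $s=0$ it reads $\kappa<7$.

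Assume (b). Apply Theorem 3.6 (b) to the range $[\frac12S_0n^{-1/7},\,2S_0n^{-1/7}]$, with $\varepsilon$ so small that $[\theta-\varepsilon,\theta+\varepsilon]\subset I$. With probability tending to one, $\hat h$ lies in this range and $\hat m_{\hat h}$ has the same maximizers over $\mathbf R$ as over $I$. So (2) carries over.

If (b) fails, take $S_n\equiv1$ and the distribution of Proposition 3.5, which satisfies (P) and (L). Along a subsequence, with probability bounded away from zero, no global maximizer lies in $[-1,1]$. So (a) fails. ∎

**Remarks 3.8.** (i) For $\nu=3$, condition (14) becomes $8/p+28/r\le3$, which holds for $p=r=12$. For $2<\nu\le36/13$ and a bounded design, it holds for every $p>7/3$. In that case removing the interval requires no more moments of $Y$ than (2) already did.

(ii) Under (b), the restricted and unrestricted maximizers coincide with probability tending to one. Limit theorems for other statistics computed from $\hat\theta$ therefore carry over too. An example is Ziegler's estimator of the size, which evaluates a second kernel smoother at $\hat\theta$.

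(iii) The normal, Laplace and Epanechnikov kernels satisfy (Uκ) for every $\kappa$. Suppose that $h_n=O(n^{-a})$ for some $a>0$, and apply Proposition 3.5 with $\kappa>\max(d,1/a)$ and $p=r=\infty$. For these kernels, both unrestricted estimators are thus inconsistent for some bounded $(X,Y)$.

(iv) The dimension enters (B) only through the requirement $\kappa>d$. For the $d$-variate Student kernel, $\kappa=\nu+d$. With bounded data and $h_n$ of order $n^{-1/(d+6)}$, the criterion for consistency is therefore $\nu<6$ in every dimension.

Necessity in Theorem 3.6 refers to a whole moment class, and the distributions in Proposition 3.5 were built for the purpose. Our last result shows the same threshold in a standard model and describes what happens on it.

**THEOREM 3.9** (The critical bandwidth for a Pareto-type design). *Assume* (Kκ) *and* (P), *and let $|z|^\kappa K(z)\to c_K$ as $|z|\to\infty$. Let $Y=m(X)+\xi$, where $\xi$ is centered, independent of $X$ and has moments of all orders. Suppose that $m$ is bounded and $m(x)\to m_\infty$ as $|x|\to\infty$. Suppose also that, for some $\alpha>\kappa$ and $c_X,b\in(0,\infty)$,*
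$$\lim_{t\to\infty}t^\alpha P(|X|>t)=c_X,\qquad\lim_{n\to\infty}c_K\,n^{1-\kappa/\alpha}h_n^\kappa=b .$$
*For $y>EY$ put*
$$\Lambda(y):=c_X\,E\Big[\Big(\frac{(m_\infty+\xi-y)_+}{b\,(y-EY)}\Big)^{\alpha/\kappa}\Big].$$
*Then $P(\hat M_{h_n}\le y)$ tends to $0$ for $y<M$, and to $e^{-\Lambda(y)}$ for $y>M$. Moreover,*
$$P\big(\Omega_{h_n}(\varepsilon)\big)\to e^{-\Lambda(M)}\qquad\text{for every }\varepsilon>0 .$$

*Proof.* By (P) we have $M>EY$, and $\Lambda$ is continuous on $(EY,\infty)$. Write $h=h_n$ and $a_n:=n^{1/\alpha}$. Then $h\to0$, and $nh^\kappa$ is of exact order $a_n^\kappa$. Fix $\omega\in(0,1]$. Call an observation *inner* if $|X_i|\le\omega a_n$, and *outer* otherwise.

*Step 1: inner observations.* Define $w_i^\circ$ and $m_h^\circ$ like $w_i$ and $m_h$, but with all expectations restricted to $\{|X|\le\omega a_n\}$. The lower bounds in the proofs of Lemmas 3.1 and 3.3 involve only fixed bounded sets. For large $n$, both lemmas therefore hold for $w_i^\circ$ and $m_h^\circ$, with constants independent of $\omega$.

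Divide the inner observations into the classes
$$A_{jl}:=\{i\text{ inner}:\ 2^j\le\langle X_i\rangle<2^{j+1},\ \ 2^l\le1+|\xi_i|<2^{l+1}\},$$
where $j,l\ge0$ and $2^j\le2\omega a_n$. Inequality (6) applies, with $W^\circ:=\sup_x\sum_{\rm inner}w_i^\circ$ in place of $W$ and with
$$v=C2^l,\qquad\bar w=C(2^j/a_n)^\kappa,\qquad E\#A_{jl}\le C(2^j/a_n)^{-\alpha}P(1+|\xi|\ge2^l).$$
Take $\gamma:=\kappa/(2\alpha)$. The resulting bounds add up to at most
$$C\sum_{j,l}(2^j/a_n)^{\kappa\gamma}\,2^lP(1+|\xi|\ge2^l)^\gamma\,(EW^\circ)^{1/2}\le C\omega^{\kappa\gamma}(EW^\circ)^{1/2}.$$
The same holds for the response $1$. As at the start of the proof of Proposition 3.2, it follows that $EW^\circ\le C$ and that, for large $n$,
$$E\sup_x\Big|\sum_{\rm inner}w_i^\circ Y_i-m_h^\circ(x)\Big|+E\sup_x\Big|\sum_{\rm inner}w_i^\circ-1\Big|\le C\omega^{\kappa\gamma}, \tag{15}$$
with $C$ independent of $\omega$.

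*Step 2: outer observations.* Their number is asymptotically Poisson with mean $c_X\omega^{-\alpha}$, and given this number they are i.i.d. Hence the outer points $(|X_i|/a_n,Y_i)$ converge in law to a finite Poisson process on $(\omega,\infty)\times\mathbf R$ with intensity
$$c_X\alpha t^{-\alpha-1}dt\otimes\mathcal L(m_\infty+\xi).$$
The limiting radii are distinct and exceed $\omega$. So the smallest distance from an outer design point to any other design point, divided by $a_n$, is bounded away from zero in probability.

Let $H$ be the union of the closed unit balls around the outer design points. For $x\notin H$ and $i$ outer, the first inequality in (3) gives $w_i^\circ\le C\langle X_i\rangle^\kappa/n$. Consequently,
$$\sup_{x\notin H}\sum_{\rm outer}w_i^\circ(1+|Y_i|)=O_P(n^{\kappa/\alpha-1})=o_P(1). \tag{16}$$

Now let $i$ be outer and $|x-X_i|\le1$. The ratios
$$\frac{K((x-X_j)/h)}{c_Kh^\kappa|X_i|^{-\kappa}},\qquad j\ne i,$$
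are uniformly $O_P(1)$, and they tend to $1$ uniformly over those $j$ with $|X_j|\le a_n^{1/2}$. The other $j$ contribute $o_P(1)$ to $n^{-1}\sum_j(1+|Y_j|)$. Put $b_i:=b(a_n/|X_i|)^\kappa$. By the law of large numbers, uniformly in such $i$ and $x$,
$$\hat m_h(x)=\frac{uY_i+b_iEY}{u+b_i}+o_P(1),\qquad u:=K((x-X_i)/h)\in[0,1].$$
For $y>EY$, the fraction exceeds $y$ at some such $x$ if and only if it does so at $x=X_i$. This happens exactly when $Y_i-y>b_i(y-EY)$. The limiting intensity of that region is
$$\Lambda_\omega(y):=c_X\,E\min\Big\{\omega^{-\alpha},\ \Big(\frac{(m_\infty+\xi-y)_+}{b(y-EY)}\Big)^{\alpha/\kappa}\Big\}.$$
The boundary of the region has intensity zero, and $\Lambda_\omega$ is continuous. Therefore
$$P\Big(\sup_H\hat m_h\le y\Big)\to e^{-\Lambda_\omega(y)},\qquad y>EY. \tag{17}$$

*Step 3: conclusion.* Take $\delta$ from Lemma 3.3, valid also for $m_h^\circ$, and reduce it so that $M-\delta>EY$. Let $(G,c)$ be either $(\mathbf R^d,M)$ or $(\{|x-\theta|>\varepsilon\},M-\delta)$. Then $m_h^\circ\le c$ on $G$, and $H\subset G$ for large $n$. By (15), (16), Markov's inequality and the argument for (13), for every $y>c$,
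$$\limsup_{n\to\infty}P\Big(\sup_{G\setminus H}\hat m_h>y\Big)\le C_y\,\omega^{\kappa\gamma}. \tag{18}$$
As $\omega\downarrow0$ we have $\Lambda_\omega\uparrow\Lambda$. So (17) and (18) yield
$$P\Big(\sup_G\hat m_h\le y\Big)\to e^{-\Lambda(y)},\qquad y>c. \tag{19}$$
The first choice of $G$, together with Lemma 3.4, gives the limit law of $\hat M_h$.

For large $n$ the ball $\{|x-\theta|\le\varepsilon\}$ does not meet $H$. By (18) and Lemma 3.4, the maximum of $\hat m_h$ over this ball tends to $M$ in probability. The event $\Omega_h(\varepsilon)$ says that this maximum exceeds the supremum outside the ball. Apply (19) with the second choice of $G$, and let $y$ approach $M$ from either side. This proves the last assertion. ∎

If $\xi$ is unbounded above, the limiting probability $e^{-\Lambda(M)}$ of finding the true peak lies strictly between $0$ and $1$. In the same model, Theorem 3.6 with large $p$ and $r$ close to $\alpha$ gives consistency for $h_n=n^{-a}$ whenever $0<a\kappa<1-\kappa/\alpha$. For $d=1$, the Student kernel with $\nu=3$ and bandwidths of order $n^{-1/7}$, the critical tail index of the design is thus $\alpha=28/3$.

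## APPENDIX: RANDOM SIGNS SUMMED OVER BALLS

We use three standard facts from van der Vaart and Wellner (1996): see Section 2.6.1 for (i), Section 2.2 for (ii) and Lemma 2.3.1 for (iii). As before, the $\eta_i$ are independent random signs.

**A1. FACTS.** (i) *Closed balls in $\mathbf R^d$ pick out at most $(N+1)^{d+1}$ subsets of $N$ points. There are constants $A,V$, depending only on $d$, with the following property. For every finite measure $\pi$ of total mass $|\pi|>0$ and every $0<u\le|\pi|^{1/2}$, any class of indicators of balls can be covered by at most $(A|\pi|^{1/2}/u)^V$ balls of radius $u$ in $L_2(\pi)$.*

(ii) *Let $\mathcal T\subset\mathbf R^N$ be finite, with $0\in\mathcal T$ and $|t|\le D$ on $\mathcal T$. Let $\mathcal N(u)$ denote its Euclidean covering numbers. Then*
$$\Big(E\max_{t\in\mathcal T}\Big|\sum_i\eta_it_i\Big|^2\Big)^{1/2}\le C\int_0^D\sqrt{\log(1+\mathcal N(u))}\,du\le CD\sqrt{\log(1+\#\mathcal T)} .$$

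(iii) *For i.i.d. $Z_i$, independent of the signs, and a countable class of integrable functions $f$,*
$$E\sup_f\Big|\sum_i\big(f(Z_i)-Ef(Z_i)\big)\Big|\le2E\sup_f\Big|\sum_i\eta_if(Z_i)\Big| .$$

**A2. LEMMA.** *Fix $x_1,\dots,x_N\in\mathbf R^d$, not necessarily distinct, and real numbers $y_i$ with $|y_i|\le v$. For a closed ball $B$, put $N(B):=\#\{i:x_i\in B\}$ and $\Sigma(B):=\sum_{x_i\in B}\eta_iy_i$. Let $Q_\gamma$ be the maximum of $|\Sigma(B)|/N(B)^{1/2-\gamma}$ over balls with $N(B)\ge1$. With constants depending only on $d$ and $\gamma$,*

(i) $EQ_{1/2}^2\le C\sum_iy_i^2$;

(ii) $EQ_\gamma^2\le Cv^2N^{2\gamma}$ *for* $0<\gamma<1/2$;

(iii) $EQ_0^2\le Cv^2\log(N+1)$.

*Proof.* For (i), apply A1 (ii) to the vectors $(y_i1_B(x_i))_{i\le N}$. Their covering numbers are bounded by A1 (i) with $\pi=\sum y_i^2\delta_{x_i}$.

For (ii), let $L_j:=2^{-j}N$ for $0\le j\le\log_2N$. The vectors belonging to balls with $N(B)\le L_j$ have length at most $vL_j^{1/2}$. By A1 (ii), and A1 (i) with $\pi=v^2\sum\delta_{x_i}$,
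$$\Big(E\max_{N(B)\le L_j}\Sigma(B)^2\Big)^{1/2}\le Cv\big(L_j(j+1)\big)^{1/2}.$$
Every ball with $N(B)\ge1$ satisfies $L_j/2<N(B)\le L_j$ for some $j$. Minkowski's inequality now gives
$$(EQ_\gamma^2)^{1/2}\le CvN^\gamma\sum_{j\ge0}2^{-j\gamma}(j+1)^{1/2}\le CvN^\gamma .$$

For (iii), there are at most $(N+1)^{d+1}$ vectors $N(B)^{-1/2}(y_i1_B(x_i))_{i\le N}$, each of length at most $v$. The second bound in A1 (ii) applies. ∎

## REFERENCES

[1] A. Akhavan, D. Gogolashvili and A. B. Tsybakov, *Estimating the minimizer and the minimum value of a regression function under passive design*, J. Mach. Learn. Res. 25 (2024); arXiv:2211.16457.

[2] U. Einmahl and D. M. Mason, *Uniform in bandwidth consistency of kernel-type function estimators*, Ann. Statist. 33 (2005), pp. 1380–1403.

[3] E. Giné, V. Koltchinskii and J. Zinn, *Weighted uniform consistency of kernel density estimators*, Ann. Probab. 32 (2004), pp. 2570–2605.

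[4] W. Greblicki, A. Krzyżak and M. Pawlak, *Distribution-free pointwise consistency of kernel regression estimate*, Ann. Statist. 12 (1984), pp. 1570–1575.

[5] P. Hall, *On Kullback–Leibler loss and density estimation*, Ann. Statist. 15 (1987), pp. 1491–1519.

[6] B. E. Hansen, *Uniform convergence rates for kernel estimation with dependent data*, Econometric Theory 24 (2008), pp. 726–748.

[7] M. Kohler, A. Krzyżak and H. Walk, *Estimation of the essential supremum of a regression function*, Statist. Probab. Lett. 81 (2011), pp. 685–693.

[8] H.-G. Müller, *Adaptive nonparametric peak estimation*, Ann. Statist. 17 (1989), pp. 1053–1069.

[9] E. Parzen, *On estimation of a probability density function and mode*, Ann. Math. Statist. 33 (1962), pp. 1065–1076.

[10] F. Portier, *A uniform relative deviation inequality for VC-subgraph classes*, preprint (2026), arXiv:2607.11719.

[11] J. P. Romano, *On weak convergence and optimality of kernel density estimates of the mode*, Ann. Statist. 16 (1988), pp. 629–647.

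[12] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York 1996.

[13] K. Ziegler, *On nonparametric kernel estimation of the mode of the regression function in the random design model*, J. Nonparametr. Statist. 14 (2002), pp. 749–774.

[14] K. Ziegler, *On the asymptotic normality of kernel regression estimators of the mode in the nonparametric random design model*, J. Statist. Plann. Inference 115 (2003), pp. 123–144.

[15] K. Ziegler, *Adaptive kernel estimation of the mode in a nonparametric random design regression model*, Probab. Math. Statist. 24 (2004), pp. 213–235.
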